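\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\expit}{expit}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\Vc}{\mathcal V^c}

\title{Constructing optimal regimes under treatment non-compliance\\ when the sensitivity function is unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a trial compares two active treatments and participants may take neither, the proportion of compliers is not identified. Pham, Lynch, McKay and Ertefaie obtained the compliers' optimal regime in this setting by treating the probability of being a complier, given the outcome and covariates, as a known logistic function. We show that this function often need not be known. The two arms must contain the same proportion of compliers at every covariate value. This balance can determine the function up to a factor, and the factor cancels from the optimal regime. For any smooth finite-dimensional sensitivity model and a continuous covariate, the optimal regime is generically identified without knowledge of the parameters. For models in which the function depends only on the outcome, a completeness condition on the observed law identifies the whole value function with no link function at all. In exponential families the complier effect has a closed form. An additive logistic regression estimates it within a factor $(\log n)^2$ of the rate of the nuisance regressions, and this factor cannot be improved in general. We also correct the earlier formula for the value function.
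\end{abstract}

\noindent\textbf{Keywords:} completeness, instrumental variables, principal stratification, Tweedie's formula, value function.

\section{Introduction}

A treatment regime recommends one of several options on the basis of a patient's characteristics. In trials with poor adherence, a natural goal is the regime that is best for compliers, the patients who would take whichever option they were given. Instrumental variable methods find this regime when the treatment received is binary \cite{cui,qiu}. In a comparison of two active treatments a patient can also take neither. The compliers then form a stratum whose size and outcomes are both unidentified under the usual assumptions \cite{cheng,ertefaie}.

Pham, Lynch, McKay and Ertefaie \cite{pham} addressed this problem with a logistic model, in the tradition of \cite{gilbert,shepherd}, for the probability that an adherent patient is a complier. Their Theorem 3.1 gives the optimal regime once the analyst has supplied every parameter of that model. Recent work replaces such parameters by bounds. Park, Lu and Yang \cite{park} derive sharp bounds and maximin regimes when the proportion of compliers is identified. Chen, Harhay and Li \cite{chen} give sharp sensitivity bounds without monotonicity, and Semenova, Khandamiryan and Korobka \cite{semenova} estimate sharp bounds efficiently for strata of unknown size. These methods return a range of effects, which need not determine a regime.

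The idea of estimating a selection model from covariate variation is known in one-sided problems. The closest work is that of Tan, Abberbock, Rastogi and Tang \cite{tan}. They have a binary outcome and a discrete covariate, and monotonicity identifies their stratum probabilities. They match a logistic model to these probabilities and obtain local uniqueness under a rank condition. In missing data problems, completeness identifies an unknown selection function from the observed response probability \cite{dhault,li}. Both arguments start from a known probability of the target group, which is unavailable here. Another line of work uses auxiliary variables whose effect on the outcome within strata is restricted \cite{ding,jiang}.

In this paper we use only the fact that the unknown probability of being a complier is the same in the two arms. We (1) prove that, if the sensitivity function depends on the covariates in a restricted way and a completeness condition holds, the optimal regime is identified with neither the parameters nor the logistic link, and give it in closed form for exponential families; (2) prove that, for any smooth parametric sensitivity model and a continuous covariate, the optimal regime is generically identified without the parameters; and (3) construct an estimator and show that its error for the complier effect has the optimal order $(\log n)^2/\sqrt n$ when the nuisance models are parametric. The proportion of compliers can remain unidentified throughout. Along the way we repair the value formula of \cite{pham}, which averages over the wrong covariate distribution.

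Like the theorem they strengthen, these results take a sensitivity model to be true. They show that such a model says much more about the data than has been used: most of its parameter values can contradict the observed law, and those that remain can all give the same regime.

\section{Problem Setting}

\subsection{Notation}

We observe independent copies of $(X,Z,A,Y)\sim P$. Here $X$ is a Euclidean vector of covariates, $Z\in\{-1,1\}$ is the assigned treatment, $A\in\{-1,0,1\}$ is the treatment taken, with $0$ for none, and $Y$ is an integrable outcome. The potential treatments and outcomes are $A(z)$ and $Y(z,a)$. A \emph{full law} is a joint law of $X$, $Z$ and all potential variables.

Conditional outcome laws have densities with respect to a measure $\nu$. Passing to an equivalent measure, we take $\nu$ to be a probability measure with a finite mean. Put $e_z(x)=p(Z=z\mid X=x)$, and define
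\[
q_{a,z}(y\mid x)\,\nu(dy)=p(A=a,\,Y\in dy\mid Z=z,X=x),\qquad p_z(x)=p(A=z\mid Z=z,X=x).
\]
The adherent patients of arm $z$ have outcome density $f_z=q_{z,z}/p_z$ and mean $\mu_z(x)$. We write $\|\cdot\|_2$ for the norm of $L_2(P_X)$ and $P_n$ for a sample average, and set $\sign(0)=1$.

The compliers are the stratum $S4=\{A(-1)=-1,A(1)=1\}$. Let
\[
\eta(x)=p(S4\mid X=x),\qquad m_z(x)=E\{Y(z,z)\mid S4,X=x\},\qquad \Delta=m_1-m_{-1}.
\]
A regime $\pi$ is a measurable map from covariates to $\{-1,1\}$. Its value among compliers is
\begin{equation}\label{eq:value}
\Vc(\pi)=E\{m_{\pi(X)}(X)\mid S4\}=\frac{E\{\eta(X)m_{\pi(X)}(X)\}}{E\{\eta(X)\}}.
\end{equation}
The regime $\pi_c^{opt}=\sign(\Delta)$ maximizes \eqref{eq:value} over all regimes.

\subsection{Identification assumptions}

The following assumptions are those of \cite{pham}; see also \cite{angrist,frangakis}.

\begin{assumption}[Instrument]\label{as:iv}
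(1A) $A=A(Z)$ and $Y=Y(Z,A)$. (1B) $p(A=1\mid Z=1,X)>p(A=1\mid Z=-1,X)$. (1C) $Y(z,a)$ does not depend on $z$, and is written $Y(a)$. (1D) Given $X$, the assignment $Z$ is independent of the potential variables.
\end{assumption}

\begin{assumption}[Positivity]\label{as:pos}
Both $e_1(X)$ and $e_{-1}(X)$ are bounded away from zero.
\end{assumption}

\begin{assumption}[Monotonicity]\label{as:mono}
The pair $(A(-1),A(1))$ takes only the values $S1=(-1,-1)$, $S2=(1,1)$, $S3=(0,0)$, $S4=(-1,1)$, $S5=(-1,0)$ and $S6=(0,1)$.
\end{assumption}

\subsection{Preliminaries}

The \emph{sensitivity function} of a full law is the pair $w=(w_1,w_{-1})$ given by
\[
w_z(x,y)=p(S4\mid X=x,\,A=Z=z,\,Y=y).
\]
We always take $0<w_z\le1$. Assumption 1B then implies that $\eta$, $p_1$ and $p_{-1}$ are positive. In \cite{pham}, $w_z=\expit\{\mathcal G(x,y,\alpha_z)\}$ with both $\mathcal G$ and $\alpha_z$ given. The leading example is
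\begin{equation}\label{eq:linear}
w_z(x,y)=\expit(\alpha_z^0+x^\top\alpha_z^X+y\alpha_z^Y),
\end{equation}
and the main simulations and the application there set $\alpha_z^X=0$.

The expression for $\Vc(\pi)$ in Theorem 3.1 of \cite{pham} equals $E\{m_{\pi(X)}(X)\}$, which omits the weight $\eta(X)$ in \eqref{eq:value}. The two have the same unrestricted maximizer, but they can rank other regimes differently. For example, let $X$ be uniform on $\{0,1\}$. Give each of $S4$, $S5$ and $S6$ conditional probability $0.1+0.2X$, and give the rest to $S3$. Let $Y(-1)=Y(0)=0$ and $Y(1)=3X-2$. Then $w_z=1/2$. The regime $\pi\equiv1$ has value $1/4$, whereas $E\{m_1(X)\}=-1/2$, and both expressions are zero for $\pi\equiv-1$. Formula \eqref{eq:ipw} below is the corrected version.

We call $w$ \emph{compatible} with $P$ if some full law that satisfies Assumptions \ref{as:iv}--\ref{as:mono} has observed law $P$ and sensitivity function $w$. A quantity is \emph{identified} in a class of sensitivity functions if it is the same for all such full laws with $w$ in the class.

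\section{Methodology}

We first determine which sensitivity functions are compatible with the data. The next result is a variant, for three compliance levels and an exclusion restriction, of Proposition 2.1 of \cite{semenova} and Theorem 1 of \cite{park}. All proofs are in the supplementary material.

\begin{proposition}\label{prop}
Let $P$ satisfy Assumptions 1B and \ref{as:pos}. Then $w$ is compatible with $P$ if and only if, for almost every $x$,
\begin{gather}
\int w_1(x,y)q_{1,1}(y\mid x)\,\nu(dy)=\int w_{-1}(x,y)q_{-1,-1}(y\mid x)\,\nu(dy)=:\eta_w(x),\label{eq:balance}\\
q_{z,-z}\le(1-w_z)q_{z,z}\quad\nu\text{-a.e.},\quad z=\pm1,\label{eq:ineq1}\\
0\le 1-p_1-p_{-1}+\eta_w\le\int\min(q_{0,1},q_{0,-1})\,d\nu.\label{eq:ineq2}
\end{gather}
In that case $\eta=\eta_w$, the density of $Y(z)$ given $S4$ and $X$ is $w_zq_{z,z}/\eta_w$, and
\begin{equation}\label{eq:ipw}
\Vc(\pi)=\frac{E\big[I\{A=Z=\pi(X)\}\,Y\,w_Z(X,Y)/e_Z(X)\big]}{E\big[I\{A=Z=\pi(X)\}\,w_Z(X,Y)/e_Z(X)\big]}.
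\end{equation}
\end{proposition}

We call $w$ \emph{balanced} if it satisfies \eqref{eq:balance}. This equation is homogeneous, so it cannot by itself fix the scale of $w$ or the proportion of compliers. Neither is needed. Multiplying both components of $w$ by a function $s(x)$ leaves $m_z$, $\Delta$ and $\pi_c^{opt}$ unchanged. If $s$ is constant, it also leaves $\Vc$ unchanged. Our task is therefore to show that the balanced functions in a model are proportional to one another.

\subsection{Identification without a link function}

Let $V=v(X)$ be a known function of the covariates. It may be a subvector or a constant.

\begin{assumption}[Sensitivity model]\label{as:model}
$w_z(x,y)=\lambda(x)\,\omega_z\{v(x),y\}$ for unknown measurable functions $\lambda$, $\omega_1$ and $\omega_{-1}$ with values in $(0,1]$.
\end{assumption}

With $V$ and $\lambda$ constant, this contains \eqref{eq:linear} with $\alpha_z^X=0$. It also contains every other link and every non-monotone or discontinuous dependence on $y$. A general $V$ allows arbitrary dependence on some covariates, and $\lambda$ lets all covariates act through a factor common to the two arms.

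\begin{assumption}[Paired completeness]\label{as:complete}
The sets $\mathcal Y_z=\{y:f_z(y\mid x)>0\}$ do not depend on $x$. If $h$ is bounded and measurable and
\[
\iint h(V,y,y')f_1(y\mid X)f_{-1}(y'\mid X)\,\nu(dy)\nu(dy')=0\quad\text{a.s.},
\]
then almost surely $h(V,\cdot,\cdot)=0$ a.e.\ on $\mathcal Y_1\times\mathcal Y_{-1}$.
\end{assumption}

Assumption \ref{as:complete} involves only the observed law. It asks that the covariates move the outcome distributions of the two arms in different ways. It is easy to verify when the adherent outcomes follow exponential families,
\begin{equation}\label{eq:expfam}
f_z(y\mid x)=\exp[\theta_z(x)y-\kappa_z\{\theta_z(x)\}]\,b_z(y),
\end{equation}
where $\theta_z(x)$ lies in the interior $\Theta_z$ of the natural parameter space. The functions $\theta_z$ are otherwise unrestricted. Write $\theta=(\theta_1,\theta_{-1})$, and let $\partial_z$ denote the derivative with respect to the natural parameter of arm $z$.

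\begin{theorem}\label{th:main}
Suppose Assumptions \ref{as:iv}--\ref{as:model} hold.
\begin{enumerate}
\item[(i)] Under Assumption \ref{as:complete}, the laws of $Y(1)$ and of $Y(-1)$ given $S4$ and $X$ are identified in the class of Assumption \ref{as:model}. Hence so are $\Delta$ and $\pi_c^{opt}$. In the class where $w_z$ is an arbitrary function of $y$ alone, $\Vc(\pi)$ is identified for every $\pi$.
\item[(ii)] Suppose \eqref{eq:expfam} holds and, almost surely, the law of $\theta(X)$ given $V$ is not singular with respect to Lebesgue measure on $\mathbb R^2$. Then Assumption \ref{as:complete} holds. For almost every $v$ there is exactly one real-analytic function $g(v,\cdot)$ on $\Theta_1\times\Theta_{-1}$ such that, given $V=v$,
\begin{equation}\label{eq:g}
\log\{p_1(X)/p_{-1}(X)\}=g\{v,\theta(X)\}\quad\text{a.s.}
\end{equation}
It is additive in the two natural parameters, and $m_z(X)=\mu_z(X)-z\,\partial_zg\{V,\theta(X)\}$. In particular,
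\begin{equation}\label{eq:closed}
\Delta(X)=\mu_1(X)-\mu_{-1}(X)-(\partial_1g+\partial_{-1}g)\{V,\theta(X)\}.
\end{equation}
\end{enumerate}
\end{theorem}

Thus the complier effect is the per-protocol contrast minus a derivative of the log ratio of adherence probabilities. No sensitivity parameter appears. The differentiation behind \eqref{eq:closed} is the one behind Tweedie's formula \cite{efron}. The new point is that the unknown $\eta(x)$ drops out of the ratio, and additivity then separates the two arms.

Suppose, for instance, that $V$ is constant, $X$ has a density, and the two arms follow canonical generalized linear models. The condition in (ii) then says that the two slope vectors are linearly independent. Some condition of this kind is needed. If $f_1$ does not depend on $x$, as in the simulation design of \cite{pham}, then \eqref{eq:balance} involves $\omega_1$ only through a single integral.

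For outcomes with finitely many values there is an exact criterion, which also covers discrete covariates.

\begin{corollary}\label{cor}
Suppose Assumptions \ref{as:iv}--\ref{as:mono} hold and consider the class where $w_z$ depends on $y$ alone. Let $Y$ take $K$ values, each with positive probability among the adherent patients of each arm. Let $\mathbf q(x)\in\mathbb R^{2K}$ have entries $z\,p(A=z,Y=y\mid Z=z,X=x)$, and let $r$ be the rank of $E\{\mathbf q(X)\mathbf q(X)^\top\}$. Then $r\le2K-1$. If $r=2K-1$, then $\Vc$ is identified.

Conversely, suppose $r<2K-1$ and all balanced vectors near the true $w$ satisfy \eqref{eq:ineq1}--\eqref{eq:ineq2}. Then the complier distribution of at least one of $Y(1)$ and $Y(-1)$ is not identified. For $K=2$, the value of at least one constant regime is therefore not identified.
\end{corollary}

For a binary outcome, a covariate with three levels can be enough; see Section \ref{sec:example}. The application in \cite{pham} has a binary outcome, fixes $p(S4)$, and varies $(\alpha_{-1}^Y,\alpha_1^Y)$ over a grid. At the population level, at most one point of such a grid is compatible if $r=3$, and none is if $r=4$.

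\subsection{Parametric sensitivity models with unknown parameters}

Assumption \ref{as:model} does not help with \eqref{eq:linear} when every covariate has a free coefficient. We now treat any smooth finite-dimensional family $\{w^\alpha:\alpha\in\mathbb R^d\}$, with no excluded covariate and no completeness condition. Identification cannot hold at every law, as the example after Theorem \ref{th:main} indicates. We show that it holds generically, in a sense modelled on prevalence \cite{hunt,anderson}: starting from any law in the model, an arbitrarily small random perturbation within the model gives identification with probability one.

\begin{assumption}[Smoothness in the parameter]\label{as:lip}
On each compact set of parameters, $|w_z^\alpha(x,y)-w_z^{\alpha'}(x,y)|\le M(x,y)|\alpha-\alpha'|$ for a function $M$ that is integrable under $P$ and under $P_X\otimes\nu$.
\end{assumption}

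Model \eqref{eq:linear} satisfies this whenever $E|X|<\infty$. Fix any $\alpha_0$ and any law of $(X,Z)$ that satisfies Assumption \ref{as:pos}. Let $\mathcal M$ be the set of full laws that have this law of $(X,Z)$, have sensitivity function $w^{\alpha_0}$, and satisfy Assumptions \ref{as:iv}--\ref{as:mono} and \ref{as:lip}.

\begin{theorem}\label{th:generic}
There are full laws $F_1,F_2,\dots$ with the following property. Take any $F\in\mathcal M$ and $\tau>0$. Let $T_1,T_2,\dots$ be independent, with $T_j$ uniform on $[0,\tau2^{-j}]$, and put
\[
F_T=\frac{F+\sum_jT_jF_j}{1+\sum_jT_j}.
\]
Then $F_T\in\mathcal M$, and its total variation distance from $F$ is at most $\tau$. With probability one, the following hold at $F_T$ in the class $\{w^\alpha:\alpha\in\mathbb R^d\}$.
\begin{enumerate}
\item[(i)] Every balanced $w^\alpha$ satisfies $w_z^\alpha(x,\cdot)=s(x)w_z^{\alpha_0}(x,\cdot)$ $\nu$-a.e.\ for $z=\pm1$ and some $s(x)$, at all $x$ outside a null set and at most $d$ atoms of $P_X$.
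\item[(ii)] If $P_X$ has no atoms, then $\Delta$ and $\pi_c^{opt}$ are identified.
\item[(iii)] The value function $\Vc$ is identified if the family does not depend on $x$ and $X$ has more than $d$ support points. It is also identified in model \eqref{eq:linear} if $X$ has a Lebesgue density and the true $(\alpha_1^Y,\alpha_{-1}^Y)$ is not zero.
\end{enumerate}
\end{theorem}

One continuous covariate is enough for (ii). The conclusion is global in $\alpha$ and holds for every true value $\alpha_0$.

\subsection{Learning with an unknown sensitivity function}\label{sec:learn}

In the setting of Corollary \ref{cor} with known $e_z$, estimation is elementary. Let $\zeta$ have entries $zI(A=Z=z,Y=y)/e_z(X)$, so that $E(\zeta\mid X)=\mathbf q(X)$. Choose a bounded vector $\psi(X)$ for which $\Gamma=E\{\psi(X)\zeta^\top\}$ has rank $2K-1$. Then $w$ is proportional to $(\Gamma^\top\Gamma+\mathbf 1\mathbf 1^\top)^{-1}\mathbf 1$. Substitution in \eqref{eq:ipw} makes $\Vc(\pi)$ a smooth function of finitely many means, so its sample version is asymptotically linear by the delta method.

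For a continuous outcome, recovering $\omega_z$ from \eqref{eq:balance} is an ill-posed inverse problem. Formula \eqref{eq:closed} avoids that inversion. We use it under the following quantitative conditions.

\begin{assumption}[Design]\label{as:design}
For some $\epsilon>0$: (7A) Assumption \ref{as:model} holds with $V$ constant, $\eta(X)\ge\epsilon$ and $e_z(X)\ge\epsilon$. (7B) Model \eqref{eq:expfam} holds, and $\theta_z(X)$ takes values in a known compact interval $\mathcal I_z\subset\Theta_z$, on which it has a density between $\epsilon$ and $1/\epsilon$. (7C) The correlation between any square-integrable function of $\theta_1(X)$ and any such function of $\theta_{-1}(X)$ is at most $1-\epsilon$.
\end{assumption}

Condition 7C is the usual requirement for separating the components of an additive model. For small $\epsilon$, both it and the density bounds in 7B hold if $\theta(X)$ has a joint density bounded above and away from zero on $\mathcal I_1\times\mathcal I_{-1}$.

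Split the data into three samples of size $n$. The first gives estimators $\hat\theta_z$ with values in $\mathcal I_z$, $\hat\mu_z$, and $\hat e_1=1-\hat e_{-1}$ with values in $[\epsilon,1-\epsilon]$. Any method may be used.

\begin{assumption}[Accuracy of the nuisance estimators]\label{as:rate}
For some $a>0$ and $\delta_n=O(n^{-a})$,
\[
\|\hat e_1-e_1\|_2+\sum_z\big(\|\hat\theta_z-\theta_z\|_2+\|\hat\mu_z-\mu_z\|_2\big)=O_p(\delta_n).
\]
\end{assumption}

By \eqref{eq:g}, the arm of an adherent patient follows an additive logistic model \cite{stone}:
\begin{equation}\label{eq:logit}
p(Z=1\mid A=Z,X)=\expit\big[\log\{e_1(X)/e_{-1}(X)\}+g\{\theta(X)\}\big].
\end{equation}
Fit \eqref{eq:logit} by maximum likelihood to the adherent patients of the second sample, using $\hat e_z$ and $\hat\theta$. Take $\hat g(t)=\hat\beta_0+\hat h_1(t_1)+\hat h_{-1}(t_{-1})$, where $\hat h_z$ is a polynomial of degree at most $k$ with integral zero over $\mathcal I_z$. Set $\hat g=0$ if there is no unique maximizer. Define
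\[
\hat m_z=\hat\mu_z-z\,\partial_z\hat g(\hat\theta),\qquad\hat\Delta=\hat m_1-\hat m_{-1},\qquad\hat\pi=\sign(\hat\Delta).
\]
On the third sample, put
\[
\hat W=\frac{I(A=Z=1)\exp[-\hat h_1\{\hat\theta_1(X)\}]}{\hat e_1(X)},\qquad
\hat{\mathcal V}^c(\pi)=\frac{P_n\{\hat W\hat m_{\pi(X)}(X)\}}{P_n\hat W}.
\]

\begin{theorem}\label{th:upper}
Suppose Assumptions \ref{as:iv}--\ref{as:mono}, \ref{as:design} and \ref{as:rate} hold. Let $k=\lceil C_0\log n\rceil$, where $C_0$ is large enough in terms of $\epsilon$, the two exponential families and the intervals $\mathcal I_z$. Put $r_n=(\log n)^2(\delta_n+n^{-1/2})$. Then
\[
\|\hat\Delta-\Delta\|_2=O_p(r_n),\qquad \Vc(\pi_c^{opt})-\Vc(\hat\pi)=O_p(r_n).
\]
If $\lambda$ is constant and $\mathcal D$ is a pointwise measurable class of regimes with VC dimension $d_{\mathcal D}$, then
\[
\sup_{\pi\in\mathcal D}|\hat{\mathcal V}^c(\pi)-\Vc(\pi)|=O_p\big(r_n+\sqrt{d_{\mathcal D}/n}\big).
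\]
The same bound therefore holds for the regret within $\mathcal D$ of a maximizer of $\hat{\mathcal V}^c$. For fixed $\epsilon$, families and intervals, the bounds are uniform over any set of laws on which Assumption \ref{as:rate} holds uniformly.
\end{theorem}

No smoothness of $\omega_z$ is assumed, and $\lambda$ and $p_z$ are never estimated. With parametric nuisance models the error is $(\log n)^2/\sqrt n$, compared with $1/\sqrt n$ for a plug-in estimator that knows $w$. The next theorem shows that this loss is exact in the worst case.

\begin{theorem}\label{th:lower}
Let $X$ be uniform on $[1,2]^2$ and $e_z=1/2$. Let $f_1(\cdot\mid x)$ and $f_{-1}(\cdot\mid x)$ be exponential with rates $x_1$ and $x_2$. Let $\mathcal P$ be the set of full laws with these features that satisfy Assumptions \ref{as:iv}--\ref{as:mono} and \ref{as:design}, with $\lambda=1$ and $\epsilon=1/12$. There is $c>0$ such that, for all large $n$, every estimator $\tilde\Delta$ based on $n$ observations satisfies
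\[
\sup_{\mathcal P}\ p\big\{\|\tilde\Delta-\Delta\|_2\ge c(\log n)^2/\sqrt n\big\}\ge1/4.
\]
\end{theorem}

\section{A Worked Example}\label{sec:example}

We illustrate Corollary \ref{cor} by an exact population calculation. Let $X$ be uniform on $\{1,2,3\}$ and $Y\in\{0,1\}$. Non-adherent patients take no treatment and have $Y=0$. Table \ref{tab} gives the rest of the observed law.

\begin{table}[ht]
\centering
\caption{The probabilities $p(A=z,Y=y\mid Z=z,X=x)$, the per-protocol contrast, and the identified complier effect.}\label{tab}
\medskip
\begin{tabular}{ccccccc}
\hline
 &\multicolumn{2}{c}{$z=1$}&\multicolumn{2}{c}{$z=-1$}&&\\
$x$&$y=0$&$y=1$&$y=0$&$y=1$&$\mu_1-\mu_{-1}$&$\Delta$\\
\hline
1&0.30&0.10&0.20&0.10&$-1/12$&$1/6$\\
2&0.20&0.20&0.16&0.24&$-1/10$&$3/20$\\
3&0.40&0.10&0.14&0.21&$-2/5$&$-6/35$\\
\hline
\end{tabular}
\end{table}

Here $r=3$. Among sensitivity functions of $y$ alone, the compatible ones are
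\[
\big(w_1(0),w_1(1),w_{-1}(0),w_{-1}(1)\big)=s\,(1,3,2,2),\qquad0<s\le1/3.
\]
The proportion of compliers is $0.7s$, which can be anywhere in $(0,7/30]$. The logistic parameters are not identified either. Nevertheless, every $s$ gives the last column of the table. The optimal regime assigns treatment $1$ when $x\le2$ and has value $22/35\approx0.63$. The per-protocol contrast recommends treatment $-1$ to everyone, and that regime has value $11/21\approx0.52$.

\section{Discussion}

A sensitivity model that fixes how $w$ depends on the covariates is a testable model, and it can be strong enough to identify the compliers' optimal regime. The proofs of Theorems \ref{th:main} and \ref{th:upper} use the causal assumptions only through positivity and the identity \eqref{eq:key} below. With $Y(z,z)$ in place of $Y(z)$, that identity needs neither monotonicity nor the exclusion restriction. The two theorems therefore apply equally to always-survivors under truncation by death without monotonicity.

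The results have limits. If $w_z(x,y)=\lambda_z(x)\omega_z(y)$ with a free factor in each arm, then any pair $(\omega_1,\omega_{-1})$ can be balanced, and bounds are the appropriate tool. Theorem \ref{th:generic} does not say how well conditioned the identification is. Theorem \ref{th:upper} requires exponential families with known parameter ranges and does not provide confidence intervals. Finally, Theorem \ref{th:lower} concerns the estimation of $\Delta$; the best power of $\log n$ for regret may be smaller.

\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}

\section{Proofs of the identification results}

\subsection{Proof of Proposition \ref{prop}}

Suppose $w$ is compatible. Since $S4\subset\{A(z)=z\}$, Assumption \ref{as:iv} gives
\begin{equation}\label{eq:key}
p\{S4,\,Y(z)\in dy\mid X=x\}=w_z(x,y)\,q_{z,z}(y\mid x)\,\nu(dy).
\end{equation}
Integrating over $y$ gives \eqref{eq:balance} with $\eta_w=\eta$, and the stated density follows. The numerator and denominator of \eqref{eq:ipw} are then those of \eqref{eq:value}.

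By Assumption \ref{as:mono}, $A(-z)=z$ implies $A(z)=z$. Thus $q_{z,-z}$ is the subdensity of $Y(z)$ on a subset of $\{A(z)=z\}$ that is disjoint from $S4$. This proves \eqref{eq:ineq1}. The events $\{A(1)=1\}$ and $\{A(-1)=-1\}$ intersect in $S4$, and the complement of their union is $S3$. The middle term of \eqref{eq:ineq2} is therefore $p(S3\mid X)$. Members of $S3$ have $A=0$ and $Y=Y(0)$ in both arms, so their outcome subdensity is at most $\min(q_{0,1},q_{0,-1})$. This proves \eqref{eq:ineq2}.

Conversely, suppose \eqref{eq:balance}--\eqref{eq:ineq2} hold. Let $q_*(\cdot\mid x)$ be the multiple of $\min(q_{0,1},q_{0,-1})$ with integral $1-p_1-p_{-1}+\eta_w$. By \eqref{eq:ineq2}, it exists and $0\le q_*\le q_{0,z}$. Given $X$, assign the following subdensities.
\[
\begin{array}{c|ccc}
 &Y(-1)&Y(0)&Y(1)\\\hline
S1&q_{-1,1}&&\\
S2&&&q_{1,-1}\\
S3&&q_*&\\
S4&w_{-1}q_{-1,-1}&&w_1q_{1,1}\\
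S5&(1-w_{-1})q_{-1,-1}-q_{-1,1}&q_{0,1}-q_*&\\
S6&&q_{0,-1}-q_*&(1-w_1)q_{1,1}-q_{1,-1}
\end{array}
\]
All entries are nonnegative. Both entries for $S4$ have mass $\eta_w$. Both for $S5$ have mass $p_{-1}-\eta_w-\int q_{-1,1}\,d\nu$, and both for $S6$ have mass $p_1-\eta_w-\int q_{1,-1}\,d\nu$. Give each stratum the mass of its row. Within it, draw the listed outcomes independently from the normalized entries, and set the others to zero. Draw $Z$ independently given $X$, with probabilities $e_z(X)$. The entries observed under $(A,Z)=(a,z)$ sum to $q_{a,z}$. Hence the masses sum to one, the observed law is $P$, and the sensitivity function is $w$.\qed

\medskip
We shall use one special case twice.
\begin{itemize}
\item[$(*)$] Suppose $q_{z,-z}=0$ and $0<p_z\le1/2$ for both $z$, and the law of $Y$ given $A=0$ and $X$ is the same in the two arms. Then every balanced $w$ is compatible.
\end{itemize}
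Indeed, \eqref{eq:ineq1} is trivial, and \eqref{eq:ineq2} reduces to $p_1+p_{-1}-1\le\eta_w\le\min(p_1,p_{-1})$.

\subsection{Proof of Theorem \ref{th:main}}

(i) Let $w=\lambda\omega$ and $\tilde w=\tilde\lambda\tilde\omega$ be compatible. Cancelling $\lambda(X)$ in \eqref{eq:balance} gives
\begin{equation}\label{eq:cancel}
p_1(X)\int\omega_1(V,y)f_1(y\mid X)\,\nu(dy)=p_{-1}(X)\int\omega_{-1}(V,y)f_{-1}(y\mid X)\,\nu(dy),
\end{equation}
and the same holds for $\tilde\omega$. Cross-multiply the two identities and divide by $p_1p_{-1}$. It follows that the bounded function
\[
h(v,y,y')=\tilde\omega_1(v,y)\,\omega_{-1}(v,y')-\omega_1(v,y)\,\tilde\omega_{-1}(v,y')
\]
satisfies the hypothesis of Assumption \ref{as:complete}. Hence, almost surely,
\[
\frac{\tilde\omega_1(V,y)}{\omega_1(V,y)}=\frac{\tilde\omega_{-1}(V,y')}{\omega_{-1}(V,y')}\quad\text{for a.e. }(y,y')\in\mathcal Y_1\times\mathcal Y_{-1}.
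\]
By Fubini's theorem, both sides equal one number $s_0(V)$. Thus $\tilde w_z(X,\cdot)=s(X)w_z(X,\cdot)$ a.e.\ on $\mathcal Y_z$, where $s(X)=s_0(V)\tilde\lambda(X)/\lambda(X)$. This factor cancels from the densities in Proposition \ref{prop}. If $w$ and $\tilde w$ depend on $y$ alone, then $s$ is almost surely constant and also cancels from \eqref{eq:ipw}.

(ii) Here $\mathcal Y_z=\{b_z>0\}$. Let $h$ satisfy the hypothesis of Assumption \ref{as:complete}. For each $v$, the function
\[
(t_1,t_{-1})\mapsto\iint h(v,y,y')\,e^{t_1y+t_{-1}y'}b_1(y)b_{-1}(y')\,\nu(dy)\nu(dy')
\]
is real-analytic on $\Theta_1\times\Theta_{-1}$. For almost every $v$ its zero set carries the conditional law of $\theta(X)$, and so has positive Lebesgue measure. The function therefore vanishes identically. Uniqueness of Laplace transforms gives $h(v,\cdot,\cdot)=0$ a.e.\ on $\mathcal Y_1\times\mathcal Y_{-1}$.

Next define the real-analytic functions
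\begin{equation}\label{eq:ell}
\ell_z(v,t)=\log\int\omega_z(v,y)e^{ty}b_z(y)\,\nu(dy)-\kappa_z(t),\qquad t\in\Theta_z.
\end{equation}
By \eqref{eq:cancel}, equation \eqref{eq:g} holds with $g(v,t_1,t_{-1})=\ell_{-1}(v,t_{-1})-\ell_1(v,t_1)$. Two analytic solutions agree on a set of positive measure, so they coincide. Differentiation under the integral and Proposition \ref{prop} give
\[
\frac{\partial\ell_z}{\partial t}\{V,\theta_z(X)\}
=\frac{\int y\,\omega_z(V,y)f_z(y\mid X)\,\nu(dy)}{\int\omega_z(V,y)f_z(y\mid X)\,\nu(dy)}-\mu_z(X)=m_z(X)-\mu_z(X).
\]
The left side equals $-z\,\partial_zg\{V,\theta(X)\}$.\qed

\subsection{Proof of Corollary \ref{cor}}

View $w$ as a vector in $\mathbb R^{2K}$. Balance says that $\mathbf q(X)^\top w=0$ almost surely, that is, $w$ lies in the kernel of $E\{\mathbf q(X)\mathbf q(X)^\top\}$. The true $w$ lies there, so $r\le2K-1$. If $r=2K-1$, all balanced vectors are proportional, and \eqref{eq:ipw} identifies $\Vc$.

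If $r<2K-1$, there are balanced $\tilde w$ arbitrarily near $w$ that are not proportional to it. By hypothesis, those near enough are compatible. The complier distribution of $Y(z)$ is proportional to $w_z(y)E\{p(A=z,Y=y\mid Z=z,X)\}$. If both distributions were the same under $\tilde w$, we would have $\tilde w_z=s_zw_z$ for two constants $s_z$. Balance would force $s_1=s_{-1}$, a contradiction. When $K=2$, these distributions are determined by their means, which are the values of the constant regimes.\qed

\subsection{Proof of Theorem \ref{th:generic}}

Write $w=w^{\alpha_0}$.

\emph{Step 1: the laws $F_j$.} Let $j$ enumerate the triples $(u_0,u_1,u_{-1})$ with $u_0(x)=\exp(-|x-x_0|^2)$ and $u_z(y)=\exp\{-(y-y_z)^2\}$, where $x_0$, $y_1$ and $y_{-1}$ have rational coordinates. Put $\bar w_z(x)=\int w_z(x,y)u_z(y)\,\nu(dy)$. Define an observed law by
\[
q^j_{z,z}(y\mid x)=\tfrac12u_0(x)\,\bar w_{-z}(x)\,u_z(y),\qquad q^j_{z,-z}=0,\qquad q^j_{0,z}=1-\int q^j_{z,z}\,d\nu.
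\]
Both sides of \eqref{eq:balance} equal $u_0\bar w_1\bar w_{-1}/2$. By $(*)$, some full law $F_j$ has this observed law and sensitivity function $w$. All the densities $q^j_{a,z}$ are at most one, so the integrability requirements hold uniformly in $j$.

The laws $F$ and $F_j$ share the law of $(X,Z)$, so mixing them mixes the conditional laws of the potential variables given $X$. This preserves Assumptions \ref{as:iv}--\ref{as:mono} and the linear identity \eqref{eq:key}. Hence $F_T\in\mathcal M$. The distance bound follows from $\sum_jT_j\le\tau$.

Let $H(\alpha)\in L_1(P_X)$ be the left side of \eqref{eq:balance} minus the right side, evaluated at $w^\alpha$ under $F$. Define $H_j(\alpha)$ in the same way under $F_j$. These functions are bounded by one. By Assumptions \ref{as:pos} and \ref{as:lip}, they are locally Lipschitz in $\alpha$ as maps into $L_1(P_X)$, uniformly in $j$. The function $w^\alpha$ is balanced under $F_T$ exactly when
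\begin{equation}\label{eq:HT}
H(\alpha)+\sum_jT_jH_j(\alpha)=0.
\end{equation}
With $D_\alpha(x,y,y')=w_1^\alpha(x,y)w_{-1}(x,y')-w_1(x,y)w_{-1}^\alpha(x,y')$, we have
\[
H_j(\alpha)(x)=\tfrac12u_0(x)\iint D_\alpha(x,y,y')\,u_1(y)u_{-1}(y')\,\nu(dy)\nu(dy').
\]

\emph{Step 2: a wrong parameter faces $d+1$ independent equations.} Let $N_\alpha$ be the set of $x$ at which $D_\alpha(x,\cdot,\cdot)$ is not a.e.\ zero. As in the proof of Theorem \ref{th:main}, $w^\alpha(x,\cdot)$ is proportional to $w(x,\cdot)$ for $x\notin N_\alpha$. Call $\alpha$ \emph{bad} if $N_\alpha$ is not the union of a null set and at most $d$ atoms. This notion does not depend on $T$.

For a bad $\alpha$, choose disjoint sets $E_0,\dots,E_d\subset N_\alpha$ of positive probability. Let $\Lambda h=(\int_{E_i}h\,dP_X)_{i=0}^d$. We claim that the vectors $\Lambda H_j(\alpha)$ span $\mathbb R^{d+1}$. If not, there is a nonzero combination $\psi$ of the indicators of the $E_i$ such that the finite signed measure $\psi(x)D_\alpha(x,y,y')\,P_X(dx)\nu(dy)\nu(dy')$ integrates every $u_0u_1u_{-1}$ to zero. Its convolution with a Gaussian kernel then vanishes at rational points, and hence everywhere. Taking Fourier transforms shows that the measure is zero. This contradicts $E_i\subset N_\alpha$.

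\emph{Step 3: dimension count.} By Step 2 and continuity, each bad $\alpha$ is the centre of a closed ball $\mathcal B$ with the following property. For some fixed $\Lambda$ and some set $\mathcal J$ of $d+1$ indices, the matrix $\Psi(\alpha')=(\Lambda H_j(\alpha'))_{j\in\mathcal J}$ is invertible for every $\alpha'\in\mathcal B$. Countably many such balls cover all bad parameters.

If \eqref{eq:HT} holds at some $\alpha'\in\mathcal B$, then
\begin{equation}\label{eq:solve}
(T_j)_{j\in\mathcal J}=-\Psi(\alpha')^{-1}\Lambda\Big\{H(\alpha')+\sum_{j\notin\mathcal J}T_jH_j(\alpha')\Big\}.
\end{equation}
The set of $T$ for which \eqref{eq:solve} has a solution in $\mathcal B$ is compact in the product topology, and hence measurable. For fixed $(T_j)_{j\notin\mathcal J}$, the right side is a Lipschitz map from $\mathcal B\subset\mathbb R^d$ into $\mathbb R^{d+1}$. Its image is Lebesgue null. By Fubini's theorem, the set of such $T$ has probability zero. Taking the countable union over the balls proves (i). Part (ii) follows from Proposition \ref{prop}.

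\emph{Step 4: the value function.} By \eqref{eq:ipw}, it is enough to show that $s$ is constant. If $X$ has more than $d$ support points, the proportionality in (i) holds at some $x$. If the family does not depend on $x$, it then holds at all $x$ with the same factor.

Now consider \eqref{eq:linear}, and choose $z$ for which the true $\alpha_z^Y$ is nonzero. There is nothing to prove if $\nu$ is a point mass, so let $y_0\ne y_1$ be support points of $\nu$. By continuity in $y$, the proportionality in (i) holds at both. Write
\[
1/w_z(x,y_0)=1+e^{-a(x)},\qquad1/w_z(x,y_1)=1+\beta e^{-a(x)},
\]
where $a$ is affine and $\beta\ne1$ is a constant. Define $\tilde a$ and $\tilde\beta$ in the same way from a balanced $w^\alpha$. Eliminating $s(x)$ gives
\[
(1-\beta)\{1+e^{\tilde a(x)}\}=(1-\tilde\beta)\{1+e^{a(x)}\}.
\]
This holds on a set of positive Lebesgue measure, and so for all $x$ by analyticity. If $a$ is constant, so is $\tilde a$. If $a$ is not constant, linear independence of exponentials with distinct slopes forces $\tilde\beta=\beta$ and $\tilde a=a$. In either case $s=(1+e^{-a})/(1+e^{-\tilde a})$ is constant.\qed

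\section{Proofs of Theorems \ref{th:upper} and \ref{th:lower}}

\subsection{Proof of Theorem \ref{th:upper}}

The positive constants $c$ and $C$ depend only on $\epsilon$, the two families and the intervals $\mathcal I_z$. This gives the stated uniformity. Matrix norms are operator norms, and $E$ integrates over a new observation with fitted quantities held fixed. Put $\bar\delta_n=\delta_n+n^{-1/2}$. Every power of $k$ is $o(1/\bar\delta_n)$.

\emph{Step 1: approximation.} Define $\ell_z$ by \eqref{eq:ell}, without $v$, and let $g(t)=\ell_{-1}(t_{-1})-\ell_1(t_1)$. The calculation that follows \eqref{eq:ell} gives \eqref{eq:logit} and $m_z=\mu_z-z\,\partial_zg(\theta)$; it does not use completeness. Since
\begin{equation}\label{eq:eta}
\epsilon\le\eta(X)=p_z(X)\lambda(X)\exp[\ell_z\{\theta_z(X)\}],
\end{equation}
we have $p_z\ge\epsilon$ and, by continuity, $\log\epsilon\le\ell_z\le0$ on $\mathcal I_z$.

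The function $M_z(t)=\int\omega_z(y)e^{ty}b_z(y)\,\nu(dy)$ is holomorphic for $\operatorname{Re}t\in\Theta_z$. Because $\omega_z\le1$, we have $|M_z|+|M_z'|\le C$ on a fixed complex neighbourhood of $\mathcal I_z$. Also $M_z\ge c$ on $\mathcal I_z$. Hence $\operatorname{Re}M_z\ge c/2$ on a smaller neighbourhood that does not depend on $\omega_z$. The same is true with $\omega_z$ replaced by one. Thus $\ell_z$ is holomorphic and bounded by $C$ on a fixed neighbourhood of $\mathcal I_z$. By Cauchy's estimate, so are $\ell_z'$ and $\ell_z''$ on a smaller one.

Bernstein's approximation theorem \cite[Theorem 8.2]{trefethen} states that such a function is within $Ce^{-ck}$, uniformly on the interval, of a polynomial of degree $k$. Apply it to $\ell_z''$ with degree $k-2$ and integrate twice. For large $C_0$, we obtain $g^*=\beta_0^*+h_1^*+h_{-1}^*$ in the fitted class such that $g^*-g$ and its first two derivatives are at most $C/n$ in absolute value on $\mathcal I_1\times\mathcal I_{-1}$. Moreover, $|h_1^*+\ell_1-\bar\ell_1|\le C/n$, where $\bar\ell_1$ is the average of $\ell_1$ over $\mathcal I_1$.

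\emph{Step 2: the design.} Let $L_j$ be the Legendre polynomial with $L_j(1)=1$. Let $\phi_{z,j}$ be $\sqrt{2j+1}\,L_j$ transferred affinely to $\mathcal I_z$. Let $\phi(t)\in\mathbb R^{2k+1}$ consist of $1$ and the $\phi_{z,j}(t_z)$ for $z=\pm1$ and $1\le j\le k$. Write $g^*=\beta^{*\top}\phi$ and $\hat g=\hat\beta^\top\phi$. Since $|L_j|\le1$, Markov's polynomial inequality bounds $\phi$ and its first and second derivatives by $Ck$, $Ck^3$ and $Ck^5$. From now on $\phi$ stands for $\phi\{\theta(X)\}$, and $\hat\phi$ for $\phi\{\hat\theta(X)\}$.

For any $\beta$, write $\beta^\top\phi=\beta_0+h_1+h_{-1}$. Condition 7B gives $\|\beta^\top\phi\|_2\le C|\beta|$. Conditions 7C and 7B give
\[
\|\beta^\top\phi\|_2^2\ge\Var(h_1+h_{-1})\ge\epsilon(\Var h_1+\Var h_{-1})\ge c(|\beta|^2-\beta_0^2).
\]
Consequently $|\beta_0|\le\|\beta^\top\phi\|_2+\|h_1\|_2+\|h_{-1}\|_2\le C\|\beta^\top\phi\|_2$. The eigenvalues of $E(\phi\phi^\top)$ therefore lie in $[c,C]$.

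Let $\sigma=\expit$, $J=I(A=Z)$, $B=I(Z=1)$ and $\xi=\log(e_1/e_{-1})+g(\theta)$. Since $\xi$ is bounded and $E(J\mid X)\ge\epsilon$, the eigenvalues of $\Sigma=E\{J\sigma'(\xi)\phi\phi^\top\}$ also lie in $[c,C]$. Finally, let $\Omega_z=E(\partial_z\phi\,\partial_z\phi^\top)$. Integration by parts gives $\int_{-1}^1(L_j')^2=j(j+1)$, so
\begin{equation}\label{eq:trace}
\tr\Omega_z\le C\sum_{j\le k}(2j+1)j(j+1)\le Ck^4.
\end{equation}

\emph{Step 3: the likelihood.} Put $\xi_\beta=\log(\hat e_1/\hat e_{-1})+\beta^\top\hat\phi$. The log-likelihood $\mathcal L(\beta)=P_n[J\{B\xi_\beta-\log(1+e^{\xi_\beta})\}]$ is concave, with negative Hessian $\Sigma_n(\beta)=P_n\{J\sigma'(\xi_\beta)\hat\phi\hat\phi^\top\}$.

Let $\rho=|\hat\theta-\theta|+|\hat e_1-e_1|+1/n$. By sample splitting, both $\|\rho\|_2$ and $(P_n\rho^2)^{1/2}$ are $O_p(\bar\delta_n)$. Steps 1 and 2 give
\[
|\xi_{\beta^*}-\xi|\le C\rho,\qquad\|\hat\phi\hat\phi^\top-\phi\phi^\top\|\le Ck^4\rho.
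\]
On the ball $\mathcal N=\{|\beta-\beta^*|\le k\bar\delta_n\}$ we also have $|\xi_\beta-\xi_{\beta^*}|\le Ck^2\bar\delta_n$. Chebyshev's inequality in the Frobenius norm gives $\|P_n\{J\sigma'(\xi)\phi\phi^\top\}-\Sigma\|=O_p(k^2n^{-1/2})$. Therefore
\begin{equation}\label{eq:hess}
\sup_{\beta\in\mathcal N}\|\Sigma_n(\beta)-\Sigma\|=O_p(k^4\bar\delta_n)=o_p(1/k).
\end{equation}
The same bounds show that $\|P_n\hat\phi\hat\phi^\top\|$ and $\|E\hat\phi\hat\phi^\top\|$ are $O_p(1)$.

The score at $\beta^*$ is $U_1+U_2$, where
\[
U_1=P_n[J\hat\phi\{B-\sigma(\xi)\}],\qquad U_2=P_n[J\hat\phi\{\sigma(\xi)-\sigma(\xi_{\beta^*})\}].
\]
Given the first sample, $U_1$ has mean zero by \eqref{eq:logit}, and its covariance matrix has norm $O_p(1/n)$. Hence $|U_1|=O_p(\sqrt{k/n})$. The Cauchy--Schwarz inequality gives
\[
|U_2|\le C\|P_n\hat\phi\hat\phi^\top\|^{1/2}(P_n\rho^2)^{1/2}=O_p(\bar\delta_n).
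\]
Thus $|U_1+U_2|=o_p(k\bar\delta_n)$. With probability tending to one, Taylor's formula and \eqref{eq:hess} give, everywhere on the boundary of $\mathcal N$,
\[
\mathcal L(\beta)-\mathcal L(\beta^*)\le|U_1+U_2|\,k\bar\delta_n-c(k\bar\delta_n)^2<0.
\]
On this event the maximizer $\hat\beta$ exists, is unique, and lies inside $\mathcal N$. We work on this event from now on. The score equation gives $\hat\beta-\beta^*=\bar\Sigma^{-1}(U_1+U_2)$, where $\bar\Sigma$ is the average of $\Sigma_n$ along the segment from $\beta^*$ to $\hat\beta$. By \eqref{eq:hess},
\[
\hat\beta-\beta^*=\Sigma^{-1}U_1+R_n,\qquad R_n=(\bar\Sigma^{-1}-\Sigma^{-1})U_1+\bar\Sigma^{-1}U_2,\qquad|R_n|=O_p(\bar\delta_n).
\]

\emph{Step 4: the effect and the regret.} We have
\[
\|\partial_z(\hat g-g^*)(\theta)\|_2^2\le2\,U_1^\top\Sigma^{-1}\Omega_z\Sigma^{-1}U_1+2(\tr\Omega_z)|R_n|^2.
\]
Given the first sample, the first term has mean $O_p(\tr\Omega_z/n)$. By \eqref{eq:trace}, the right side is $O_p(k^4\bar\delta_n^2)$. The second derivatives of $\hat g$ are bounded by $C+Ck^6\bar\delta_n=O(1)$. Replacing $\theta$ by $\hat\theta$ in $\partial_z\hat g$ therefore adds only $O_p(\delta_n)$ in $L_2$. Together with Step 1 and Assumption \ref{as:rate}, this proves $\|\hat m_z-m_z\|_2=O_p(k^2\bar\delta_n)=O_p(r_n)$.

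Wherever $\hat\pi\ne\pi_c^{opt}$, we have $|\Delta|\le|\hat\Delta-\Delta|$. By \eqref{eq:value},
\[
\Vc(\pi_c^{opt})-\Vc(\hat\pi)=\frac{E\{\eta\,|\Delta|\,I(\hat\pi\ne\pi_c^{opt})\}}{E\eta}\le\epsilon^{-1}\|\hat\Delta-\Delta\|_2.
\]

\emph{Step 5: the value function.} Let $\lambda$ be constant, and put $W=I(A=Z=1)\exp\{\ell_1(\theta_1)-\bar\ell_1\}/e_1$. By \eqref{eq:eta}, $E(W\mid X)=\eta(X)e^{-\bar\ell_1}/\lambda\ge\epsilon$. Hence $\Vc(\pi)=E\{Wm_{\pi(X)}(X)\}/EW$.

Since $\hat\beta\in\mathcal N$, we have $\sup|\hat h_1-h_1^*|\le Ck^2\bar\delta_n$. Thus $|\hat W-W|\le C(\rho+k^2\bar\delta_n)$, and $W$, $\hat W$ and $m_z$ are bounded. On the third sample, Markov's inequality gives
\[
P_n|\hat W-W|+\sum_zP_n|\hat W\hat m_z-Wm_z|=O_p(r_n),
\]
a bound that does not involve $\pi$. The maximal inequality for bounded VC classes \cite[Theorems 2.6.7 and 2.14.1]{vdv} gives
\[
E\sup_{\pi\in\mathcal D}\big|(P_n-P)\{Wm_{\pi(X)}(X)\}\big|\le C\sqrt{(d_{\mathcal D}+1)/n}.
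\]
Also $P_nW-EW=O_p(n^{-1/2})$. Taking ratios completes the proof.\qed

\subsection{Proof of Theorem \ref{th:lower}}

We construct two laws that are hard to distinguish but have different effects. Let $k=\lfloor\log n/(4\log70)\rfloor$ and $\tau=(2n)^{-1/2}$. Define
\[
R(u)=\frac1{k+1}\sum_{j=0}^k(2j+1)L_j(12u-5)=\sum_{j=0}^ka_ju^j.
\]
Then $R(1/2)=k+1$, and by orthogonality the average of $R^2$ over $[1/3,1/2]$ is one. The Legendre recurrence gives $|L_j(\zeta)|\le35^j$ for complex $|\zeta|\le17$. Hence $|R|\le(k+1)35^k\le70^k$ on the unit circle, and Cauchy's estimate gives $|a_j|\le70^k\le n^{1/4}$. The function
\[
h(y)=\sum_{j=0}^ka_j\frac{y^je^{-y}}{j!},\qquad y>0,
\]
therefore satisfies $|h|\le n^{1/4}$. For large $n$ we have $\tau|h|\le1/4$ and $k\ge2$.

For $s\in[1,2]$, put $u=1/(1+s)$. Direct integration gives
\[
G(s):=\int_0^\infty h(y)\,se^{-sy}\,dy=(1-u)R(u).
\]
Thus $G(1)=(k+1)/2$ and, in the norm of $L_2[1,2]$,
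\[
\|G\|^2=\int_{1/3}^{1/2}\Big(\frac{1-u}u\Big)^2R(u)^2\,du\le\frac46<1.
\]
Averaging the identity $G(1)^2=G(s)^2-2\int_1^sGG'$ over $s\in[1,2]$ gives $G(1)^2\le1+2\|G'\|$. Hence $\|G'\|\ge k^2/8$.

For $t\in\{0,\tau\}$, set
\[
w_1(y)=\tfrac12+t\,h(y),\qquad w_{-1}(y)=\tfrac12,\qquad p_1(x)=\tfrac13,\qquad p_{-1}(x)=\tfrac13+\tfrac23t\,G(x_1).
\]
Let non-adherent patients have $A=0$ and a standard exponential outcome. Since $|tG|\le1/4$, we have $1/6\le p_{-1}\le1/2$. Both sides of \eqref{eq:balance} equal $\{1/2+tG(x_1)\}/3\ge1/12$. By $(*)$, each $t$ gives a full law satisfying Assumptions \ref{as:iv}--\ref{as:mono}. The natural parameters $\theta_1=-X_1$ and $\theta_{-1}=-X_2$ are independent and uniform, so both laws lie in $\mathcal P$.

The two observed laws differ only in $p_{-1}$. Their chi-square divergence for one observation is
\[
\frac12\,E\,\frac{\{2\tau G(X_1)/3\}^2}{(1/3)(2/3)}=\tau^2\|G\|^2\le\frac1{2n}.
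\]
The Kullback--Leibler divergence for $n$ observations is thus at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

Under both laws $m_{-1}=\mu_{-1}$. The calculation that follows \eqref{eq:ell} gives
\[
m_1(x)=\mu_1(x)-\frac{t\,G'(x_1)}{1/2+t\,G(x_1)}.
\]
The two functions $\Delta$ are therefore at least $\tau k^2/8$ apart in $L_2(P_X)$. The events that $\tilde\Delta$ lies at distance less than $\tau k^2/16$ from the first and from the second are disjoint. Their probabilities under the respective laws sum to at most $3/2$, so one of them is at most $3/4$. Since $\tau k^2/16\ge c(\log n)^2/\sqrt n$ for large $n$, the theorem follows.\qed

\end{document}
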